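\documentclass[10pt,a4paper,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tP}{\tilde P^0}

\begin{document}

\title{A short derivation of the interspike interval distribution of a neuron with inhibitory autapse under renewal stimulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a deterministic non-adaptive neuron driven by a renewal stream of excitatory impulses. Its spikes return it to rest after a delay $\Delta$, through a line that holds at most one impulse. Shchur and Vidybida expressed the stationary probability density function (PDF) $p(t)$ of its interspike intervals (ISIs) through the input PDF and the output PDF $p^0(t)$ without feedback. We give a simpler, self-contained proof. One finite sum, written in two ways, replaces their analysis of alternative scenarios, and a coupling replaces their fixed-point argument. The original proof requires $p^0$ to be continuous on $[0;\Delta]$ with $q+\Delta\max_{[0;\Delta]}p^0<1$, where $q=\int_0^\Delta p^0$. Ours requires only $q<1$, with continuity used for uniform convergence of densities. It also gives $p(t)$ by single convolutions instead of triple integrals.
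\end{abstract}

\section{Introduction}

Many fast-spiking inhibitory neurons of the cortex make synapses on themselves \cite{Bacci,Deleuze}. Through such a synapse, or autapse, a spike comes back to the cell that fired it and shunts the excitation collected in the meantime. It is natural to ask how this changes the distribution of interspike intervals (ISIs).

For Poisson stimulation, the question was answered for a class of neuronal models by Vidybida and Shchur \cite{VS}. In that case the inhibitory impulse restarts the whole system, because the input has no memory. For renewal stimulation, it resets the neuron while the current input interval keeps running. The same complication is known for continuous-time random walks as incomplete resetting \cite{BS}.

The renewal case was solved by Shchur and Vidybida \cite{SV}, and we know of no other derivation of their result. They find the conditional PDF of an ISI from three scenarios, two of which are resolved further into continua of alternatives. Two auxiliary functions appear in the answer. One is taken from \cite{Vinst}, and the other needs a second analysis of scenarios, which leads to an integral equation. Convergence to the stationary regime is then obtained from the contraction principle, under a smallness condition.

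In this paper, the conditional PDF and both auxiliary functions come from one balance of input impulses, Eq.~(\ref{balance}), in which the moment of inhibition is left arbitrary. The three formulas correspond to inhibition at the moments $s$, $0$ and $\infty$, see Sect.~\ref{general}. The same balance gives a shorter expression for the output PDF, which is applied in Sect.~\ref{erlang} to the example of \cite{SV}. The stationary regime is treated in Appendix~\ref{app}, assuming only that an ISI without feedback exceeds the delay with positive probability.

Both tools are classical. The balance is the occupation identity for a stopped random walk, which underlies Wald's identity, see \cite[Ch.~XVIII]{Feller} and \cite{Pitman}. The coupling goes back to Doeblin, see \cite{Lindvall}. Our contribution is their use in this problem. Everything needed is proved below.

\section{Methods}\label{methods}

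We use the class of models of \cite{SV}. Let an ISI start at time $0$. Input impulses arrive at the moments $t_k=\xi_1+\dots+\xi_k$, $k\ge1$, where the $\xi_k$ are independent with PDF $p^{in}$. The neuron is deterministic and fires only on receiving an input impulse. Firing puts it into the resting state, which does not change until the next input impulse.

Without feedback, let $N$ be the number of the first input impulse that triggers the neuron. The ISI $X=t_N$ is assumed to be almost surely finite, and its PDF is denoted by $p^0$. Since the resting state does not evolve, the event $N=k$ depends only on $\xi_2,\dots,\xi_k$. Hence the time from the first impulse to the spike is a fixed measurable function of the subsequent intervals:
\begin{equation}\label{R}
X-t_1=R(\xi_2,\xi_3,\dots).
\end{equation}
Its PDF is denoted by $r$, and is called $p^{o\_if}$ in \cite{SV}. If a single impulse triggers the neuron, then $R=0$ and $r$ is read as the $\delta$-function.

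Let $\tP$ be the mean density of the input impulses that precede the triggering one. That is, for measurable $\varphi\ge0$,
\begin{equation}\label{tP}
\E\sum_{1\le k<N}\varphi(t_k)=\int_0^\infty dt\,\varphi(t)\tP(t).
\end{equation}
This density exists because each $t_k$ has one. Its Laplace transform $\mathcal L\tP(z)$ is at most $\sum_{k\ge1}(\mathcal Lp^{in}(z))^k$, so it is finite for $z>0$.

Now add the feedback line. A spike enters the line if the line is empty, and reaches the neuron $\Delta>0$ time units later. There it puts the neuron into the resting state and has no other effect. Thus the line holds exactly one impulse at the start of every ISI. The time $S\in[0;\Delta]$ left until its arrival is called the time-to-live. A tie between this impulse and an input impulse has probability zero; for definiteness, the inhibition then acts first.

The initial time-to-live is taken independent of the input. Whether a given spike falls on the $k$-th input impulse, and the time-to-live at that spike, are decided by the initial value and $\xi_1,\dots,\xi_k$. Conditioning on $k$ shows that every ISI starts with a fresh copy of the input, independent of the current time-to-live.

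All densities vanish for negative arguments, and equalities between them hold almost everywhere. The symbol $*$ denotes convolution, and $\chi$ is the Heaviside function.

\section{Results}

\subsection{General formula for the output PDF $p(t)$}\label{general}

Put
\begin{equation}\label{u}
q=\int_0^\Delta dt\,p^0(t),\qquad u=\sum_{k\ge1}(p^0)^{*k},\qquad U(x)=1+\int_0^x dt\,u(t).
\end{equation}
For any model of Sect.~\ref{methods}, we prove the following two statements.

\medskip\noindent
\textbf{(A)} \emph{If $q<1$, the time-to-live at the start of an ISI has a unique stationary distribution,}
\begin{equation}\label{f}
f(s)=g(s)+a\,\delta(\Delta-s),\qquad g(s)=a\,u(\Delta-s),\qquad a=1/U(\Delta).
\end{equation}
\emph{For any initial distribution, the distribution after $n\ge1$ spikes has the form $f_n(s)=g_n(s)+a_n\delta(\Delta-s)$. The probabilities of any event under $f_n$ and $f$ differ by at most $q^n$; in particular, $|a_n-a|\le q^n$. If $p^0$ is also continuous on $[0;\Delta]$, with maximum $M$ there, then $g$ is continuous and $\sup_{[0;\Delta]}|g_{n+1}-g|\le Mq^n$.}

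\medskip\noindent
\textbf{(B)} \emph{An ISI that starts with time-to-live $s$ has the PDF}
\begin{equation}\label{pts}
\begin{split}
p(t|s)&=\chi(s-t)\,p^0(t)+\chi(t-s)\,I(t,s),\\
I(t,s)&=\int_s^t ds''\,r(t-s'')\left(p^{in}(s'')+\int_0^s ds'\,\tP(s')\,p^{in}(s''-s')\right),
\end{split}
\end{equation}
\emph{where $r$ and $\tP$ are determined by $p^{in}$ and $p^0$ through}
\begin{equation}\label{laplace}
\mathcal Lr=\frac{\mathcal Lp^0}{\mathcal Lp^{in}},\qquad
\mathcal L\tP=\frac{\mathcal Lp^{in}-\mathcal Lp^0}{1-\mathcal Lp^{in}}.
\end{equation}

\medskip
Averaging (\ref{pts}) over (\ref{f}) gives, for $q<1$, the stationary output PDF:
\begin{equation}\label{pt}
p(t)=
\begin{cases}
\displaystyle p^0(t)\left(a+\int_t^\Delta ds\,g(s)\right)+\int_0^t ds\,g(s)I(t,s), & t<\Delta,\\[3mm]
\displaystyle a\,I(t,\Delta)+\int_0^\Delta ds\,g(s)I(t,s), & t>\Delta.
\end{cases}
\end{equation}
This is the main result of \cite{SV}, Eqs.~(9) and (10) there. In that paper, it is obtained together with the convergence of $f_n$ for $p^0$ continuous on $[0;\Delta]$ and $q+\Delta M<1$.

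Statement (A) is proved in Appendix~\ref{app}. We now prove (B).

\medskip\noindent
\emph{Proof of (B).} Let the inhibitory impulse arrive at any random time $S\in[0;\infty]$ independent of the input, and put $w(t)=\Prob(S>t)$. Follow the input until an impulse either triggers the neuron or comes after the inhibition:
\[
K=\min\{k\ge1:\ k=N\ \text{ or }\ t_k\ge S\}.
\]
In the sum $\varphi(t_1)+\dots+\varphi(t_K)$, with $\varphi\ge0$, we may split off either the first term or the last one:
\begin{equation}\label{sum}
\varphi(t_1)+\sum_{1\le k<K}\varphi(t_k+\xi_{k+1})=\sum_{1\le k<K}\varphi(t_k)+\varphi(t_K).
\end{equation}

Take expectations. The condition $k<K$ means that $k<N$ and $t_k<S$, so by (\ref{tP}) the points $t_1,\dots,t_{K-1}$ have mean density $w\tP$. This condition and $t_k$ depend only on $S,\xi_1,\dots,\xi_k$, so adding $\xi_{k+1}$ convolves that density with $p^{in}$. Finally, $t_K<S$ exactly when $X<S$, and then $t_K=X$. Hence $t_K$ has the PDF $wp^0+h$, where $h$ is its density on the event $t_K\ge S$. Since $\varphi$ is arbitrary, we obtain the balance
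\begin{equation}\label{balance}
p^{in}+p^{in}*(w\tP)=w\tP+wp^0+h.
\end{equation}

If $t_K<S$, the ISI ends at $t_K$. Otherwise impulse $K$ finds the neuron at rest, and by (\ref{R}) the ISI lasts for a further time $R(\xi_{K+1},\xi_{K+2},\dots)$. This time has the PDF $r$ and is independent of $(S,t_K)$, because the event $K=k$ depends only on $S,\xi_1,\dots,\xi_k$. The PDF of the ISI is therefore
\begin{equation}\label{restart}
p_w=wp^0+r*h.
\end{equation}

It remains to substitute three values of $S$ into (\ref{balance}) and (\ref{restart}).
\begin{itemize}
\item $S=0$. Here $w=0$, so $h=p^{in}$. Inhibition of a resting neuron changes nothing, so $p^0=r*p^{in}$.
\item $S=\infty$. Here $w=1$ and $h=0$, so $p^{in}+p^{in}*\tP=\tP+p^0$.
\item $S=s$. Here $w(t)=\chi(s-t)$. For $t<s$ we have $h(t)=0$ by definition. For $t>s$ we have $w(t)=0$, so $h(t)$ equals the left side of (\ref{balance}), which is the bracket in (\ref{pts}) at $s''=t$.
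\end{itemize}
The Laplace transforms of the first two relations give (\ref{laplace}). In the third case, (\ref{restart}) is (\ref{pts}). \hfill$\square$

\medskip
The relation $p^0=r*p^{in}$, recovered here at $S=0$, is due to Vidybida \cite{Vinst}.

To compute $p(t)$, there is no need to condition on $S$ at all. Solve (\ref{balance}) for $h$, insert the result into (\ref{restart}), and use $r*p^{in}=p^0$. For $q<1$ and the stationary distribution (\ref{f}), this gives
\begin{equation}\label{short}
p=(1+w)\,p^0+(w\tP)*(p^0-r)-(wp^0)*r,\qquad
w(t)=\begin{cases}U(\Delta-t)/U(\Delta), & 0\le t<\Delta,\\ 0, & t\ge\Delta.\end{cases}
\end{equation}

The jump of $p$ at $\Delta$ noted in \cite{SV} can be read from (\ref{restart}). Since $w$ drops there from $a$ to $0$,
\[
p(\Delta^-)-p(\Delta^+)=a\,p^0(\Delta),
\]
provided that $p^0$ and $r*h$ are continuous at $\Delta$, a proviso left implicit in \cite{SV}. It holds, for example, if $N\ge2$ and $p^{in}$ is bounded on bounded intervals. Indeed, by (\ref{balance}) $h$ is then bounded on bounded intervals too, and convolution with the integrable function $r$ makes both $p^{in}$ and $h$ continuous.

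In summary, for $q<1$ the stationary PDF is obtained from $p^{in}$, $p^0$ and $\Delta$ in three steps:
\begin{enumerate}
\item find $U$ on $[0;\Delta]$ from (\ref{u});
\item find $r$ and $\tP$ from (\ref{laplace});
\item evaluate the two convolutions in (\ref{short}).
\end{enumerate}

\subsection{Initial segment of $p(t)$ for threshold 2 and Erlang-2 input}\label{erlang}

Suppose that $N\ge2$ always and that $N=2$ whenever $\xi_2<T_2$. Let $\Delta<T_2$. Directly from the definitions, on $[0;T_2[$ we have
\[
r=\tP=p^{in},\qquad p^0=p^{in}*p^{in}.
\]
Take the Erlang-2 input, with the unit of time chosen so that $p^{in}(t)=te^{-t}$. Then $p^0(t)=t^3e^{-t}/6$ for $t<T_2$, so $q<1$. For $0\le x\le\Delta$,
\[
u(x)=e^{-x}\sum_{k\ge1}\frac{x^{4k-1}}{(4k-1)!}=\frac{e^{-x}}{2}(\sinh x-\sin x),\qquad
U(x)=\frac{5+2x+e^{-2x}+2e^{-x}(\cos x+\sin x)}{8}.
\]
Eq.~(\ref{short}) now reduces to one elementary integral:
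\begin{equation}\label{example}
p(t)=e^{-t}\left[\bigl(1+w(t)\bigr)\frac{t^3}{6}+\int_0^{\min(t,\Delta)}dx\,w(x)\,x(t-x)\left(\frac{t(t-2x)}{6}-1\right)\right],\qquad t<T_2.
\end{equation}
The right side does not depend on the neuronal model. Evaluating it for $t<\Delta$ and for $t>\Delta$ gives Eqs.~(18) and (19) of \cite{SV}, respectively.

At $\Delta=3$ one has $q+\Delta M=1+e^{-3}/2$, so the condition of \cite{SV} fails for $3\le\Delta<T_2$. Eq.~(\ref{example}) and the convergence to the stationary regime hold for every $\Delta<T_2$.

\section{Discussion}

The derivation in \cite{SV} locates the last input impulse before the inhibition and the first one after it, and treats separately the case in which the former does not exist. Identity (\ref{sum}) holds for every realization of the input, so this classification is not needed. The density $h$ of the first impulse after the inhibition is simply the term left over in the balance. Since $S$ is arbitrary, the balance also determines $\tP$, which removes the second analysis of scenarios and the survival functions used in it.

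In the stationary part, the coupling takes the place of the operator equation and its norm estimate, and the term $\Delta M$ disappears from the hypothesis with them. Short ISIs may thus be frequent, as long as $q<1$.

This last assumption cannot simply be deleted from (A). Take a neuron with $N=2$ always, and input intervals confined to $]\Delta/4;\Delta/2[$. Then $\Delta/2<X<\Delta$ and $q=1$. Starting from $\Delta$, the time-to-live alternates between $\Delta$ and values below $\Delta/2$, so $f_n$ does not converge.

\appendix
\section{The approach of times-to-live to the stationary regime}\label{app}

Here we prove (A). Let $S_n$ be the time-to-live after the $n$-th spike. Let $X_n$ be the ISI that the subsequent input would produce without feedback. By Sect.~\ref{methods}, $X_n$ has the PDF $p^0$ and is independent of $S_n$. If $X_n<S_n$, the neuron fires while the old impulse is still in the line. Otherwise the line empties first and the next spike refills it. This gives the rule used in \cite[Sect.~2.3]{Vmark}:
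\begin{equation}\label{chain}
S_{n+1}=\begin{cases}S_n-X_n, & X_n<S_n,\\ \Delta, & X_n\ge S_n.\end{cases}
\end{equation}
Thus $S_{n+1}$ has the density
\begin{equation}\label{step}
g_{n+1}(s)=\E\,p^0(S_n-s),\qquad s\in[0;\Delta],
\end{equation}
and the rest of its mass is at $\Delta$.

The $k$-th term of the series $u$ has integral at most $q^k$ over $[0;\Delta]$. Hence $U(\Delta)<\infty$, and (\ref{f}) is a probability distribution. If $S_n$ has this distribution, then (\ref{step}) gives
\[
g_{n+1}(s)=a\,(p^0+p^0*u)(\Delta-s)=a\,u(\Delta-s)=g(s).
\]
The remaining mass is again $a$, so $f$ is stationary.\footnote{The equation $u=p^0+p^0*u$ appears, in the variable $s$, as Eq.~(18) of \cite{VS}. The series $u$ is the function $g^0$ in Eqs.~(26), (27) of \cite{SV}, which are written in the reflected variable $\Delta-s$.}

By (\ref{chain}), the distribution of $S_{n+1}$ is determined by that of $S_n$. To compute $f_n$, we may therefore take all the $X_n$ independent. Drive two copies of (\ref{chain}) with the same $X_n$, starting $S_n$ from the given initial distribution and $S_n'$ from $f$. A single value $X_j\ge\Delta$ sends both copies to $\Delta$, and they coincide from then on. Hence
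\begin{equation}\label{couple}
\Prob(S_n\ne S_n')\le\Prob(X_0<\Delta,\dots,X_{n-1}<\Delta)=q^n.
\end{equation}
Since $S_n'$ always has the distribution $f$, the probabilities of any event under $f_n$ and $f$ differ by at most $q^n$. In particular, no other distribution is stationary.

Finally, let $p^0$ be continuous on $[0;\Delta]$. The $k$-th term of $u$ is then continuous there and at most $Mq^{k-1}$, so $g$ is continuous. By (\ref{step}) and (\ref{couple}), for all $s\in[0;\Delta]$,
\[
|g_{n+1}(s)-g(s)|\le\E\,\bigl|p^0(S_n-s)-p^0(S_n'-s)\bigr|\le Mq^n.
\]
This completes the proof of (A). \hfill$\square$

\begin{thebibliography}{10}

\bibitem{Bacci} A.~Bacci, J.~R.~Huguenard, D.~A.~Prince, Functional autaptic neurotransmission in fast-spiking interneurons: a novel form of feedback inhibition in the neocortex. J. Neurosci. \textbf{23}, 859--866 (2003).

\bibitem{Deleuze} C.~Deleuze et al., Strong preference for autaptic self-connectivity of neocortical PV interneurons facilitates their tuning to $\gamma$-oscillations. PLOS Biol. \textbf{17}, e3000419 (2019).

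\bibitem{VS} A.~Vidybida, O.~Shchur, Relation between firing statistics of spiking neuron with delayed fast inhibitory feedback and without feedback. Fluct. Noise Lett. (2018); arXiv:1712.00359.

\bibitem{BS} A.~S.~Bodrova, I.~M.~Sokolov, Continuous time random walks under power-law resetting. arXiv:2001.01350 (2020).

\bibitem{SV} O.~Shchur, A.~Vidybida, Distribution of interspike intervals of a neuron with inhibitory autapse stimulated with a renewal process. Fluct. Noise Lett. (2022); arXiv:2110.11161. Equation numbers refer to the arXiv version.

\bibitem{Vinst} A.~K.~Vidybida, Relation between firing statistics of spiking neuron with instantaneous feedback and without feedback. Fluct. Noise Lett. \textbf{14}, 1550034 (2015); arXiv:1412.7958.

\bibitem{Feller} W.~Feller, An Introduction to Probability Theory and Its Applications, Vol.~II, 2nd ed. Wiley (1971).

\bibitem{Pitman} J.~W.~Pitman, Occupation measures for Markov chains. Adv. Appl. Probab. \textbf{9}, 69--86 (1977).

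\bibitem{Lindvall} T.~Lindvall, Lectures on the Coupling Method. Wiley (1992).

\bibitem{Vmark} A.~K.~Vidybida, Activity of any neuron with delayed feedback stimulated with Poisson stream is non-Markov. arXiv:1503.03312 (2015).

\end{thebibliography}

\end{document}
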